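# Guaranteed errors of spliced minimax estimations for linear difference descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax a-posteriori estimation of a trajectory of a linear descriptor difference equation with ellipsoidal uncertainty is revised whenever a new observation arrives. At any one date its error, measured in the norm of the ellipsoid, is at most 1. We ask what remains of this guarantee when the estimates of different instants are read at different dates. The error stays bounded independently of the horizon and of the coefficients, and its worst value in state dimension $n$ has order $n^{1/2}$. For stationary systems in steady state the order is $n^{1/4}$. If the estimates are read in chronological order, the worst value is $\pi^{-1}\ln n+O(1)$.

## Introduction.

Let vectors $x_0,\dots,x_T\in\mathbb R^n$ obey
$$F_0x_0=B_{-1}f_{-1},\qquad F_{k+1}x_{k+1}-C_kx_k=B_kf_k,\tag{1}$$
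with arbitrary $m\times n$ matrices $F_k,C_k$ and $m\times p$ matrices $B_k$. We keep the two hypotheses of Zhuk [1].

**H1.** *The data are*
$$y_k=H_kx_k+g_k\in\mathbb R^q,\qquad k=\overline{0,T}.\tag{2}$$

**H2.** *For given positive definite $Q_k,R_k$, the noise $w_k=(Q_{k-1}^{1/2}f_{k-1},R_k^{1/2}g_k)$ has energy $\sum_{k=0}^T|w_k|^2\le1$.*

At a date $N\le T$, take a solution of (1)–(2) on $[0,N]$ that fits $y_0,\dots,y_N$ with the least energy. Denote its states by $\hat x_{k|N}$, its noise by $\hat w_{k|N}$ and its energy by $J_N$. The noise is unique even when the states are not. By [1, Theorem 1 and Corollary 1], this solution gives the minimax a-posteriori estimation of every linear function of the trajectory that has a finite minimax error. Its error at the instant $k$ is measured by
$$|w_k-\hat w_{k|N}|^2=|Q_{k-1}^{1/2}(f_{k-1}-\hat f_{k-1|N})|^2+|R_k^{1/2}H_k(x_k-\hat x_{k|N})|^2 .$$
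Orthogonality gives the guarantee
$$\sum_{k=0}^N|w_k-\hat w_{k|N}|^2\le1-J_N.\tag{3}$$

In (3) all instants are read at one date. The recursion of [1, Theorem 2], extended to systems without the rank condition in [2], reads the instant $k$ at the date $k$. A fixed-lag smoother reads it at the date $k+d$, and adaptive smoothers choose their lags from the data [3]. The resulting sequence is spliced from different solutions, so (3) does not apply to it. Is there still a guarantee?

**Definition 1.** A *schedule* is a map $\tau$ with $k\le\tau(k)\le T$. The sequence $\{\hat w_{k|\tau(k)}\}$ is the *spliced estimation*. Its *guaranteed error* is
$$\gamma(\tau)=\sup\Big(\sum_{k=0}^T|w_k-\hat w_{k|\tau(k)}|^2\Big)^{1/2},$$
where the supremum is over all solutions of (1)–(2) satisfying H2.

**Definition 2.** Let $V_k(x)$ be the least energy of a solution on $[0,k]$ with zero observations and $x_k=x$ (infinite if there is none). The system is *steady* if neither the matrices $F_{k+1},C_k,B_k,Q_k,H_{k+1},R_{k+1}$ nor the function $V_k$ depend on $k\ge0$.

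In the setting of [1, Theorem 2] one has $V_k(x)=(P_{k|k}^{-1}x,x)$. There, a steady system is a stationary one whose Riccati recursion starts at a fixed point.

The closest earlier result is due to Hassibi and Kailath [4]; see also [5]. For ordinary systems they show that the filtered estimate of $H_kx_k$ amplifies energy at most four times. This corresponds to $\gamma\le2$ for $\tau(k)=k$. For general schedules, standard tools give two bounds:

- The Rademacher–Menshov inequality [6] gives $O(\ln T)$, which grows with the horizon.
- In steady state, bounding an impulse response by Hankel singular values [7] gives $O(n)$.

For ordinary systems with Gaussian white noise, Doob's inequality gives a dimension-free bound in the mean, but it says nothing about the worst noise. We know of no earlier determination of the orders found below.

Throughout, $E$ is the identity, a prime denotes transposition, and $c$ denotes absolute constants. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for the Schatten norms.

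## Spliced a-posteriori estimation.

**Theorem 1.** *For every system (1)–(2) and every horizon,*
$$\Big(\sum_{k=0}^T\max_{k\le N\le T}|\hat w_{k|N}-\hat w_{k|k}|^2\Big)^{1/2}\le9\,n^{1/2}J_T^{1/2}.\tag{4}$$
*Every schedule satisfies $\gamma(\tau)\le2+9n^{1/2}$. The supremum of $\gamma(\tau)$ over systems of dimension $n$, horizons and schedules is at least $(n+1)^{1/2}$.*

The main result is that steadiness halves the exponent.

**Theorem 2.** *For a steady system, (4) holds with $cn^{1/4}$ in place of $9n^{1/2}$, and $\gamma(\tau)\le2+cn^{1/4}$. The supremum of $\gamma(\tau)$ over steady systems of dimension $n$, horizons and schedules exceeds $n^{1/4}$.*

These power losses occur only when instants are read out of order. Introduce the Landau constants
$$L_d=\sum_{j=0}^d\binom{2j}{j}^2 16^{-j}=\frac1\pi\ln(d+1)+O(1).$$

**Theorem 3.** *For every system and every nondecreasing schedule, $\gamma(\tau)\le L_n+4$. For the constant lag $\tau(k)=\min(k+d,T)$ one also has $\gamma(\tau)\le L_d+1$. If $1\le d\le n$, the supremum of $\gamma(\tau)$ for this lag, over steady systems of dimension $n$ and horizons, is at least $L_d-1$.*

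The case $d=0$ recovers the constant of [4]. Because (4) contains a maximum, the upper bounds of Theorems 1 and 2 also cover dates chosen from the data. If $H_k'R_kH_k\ge h^2E$ for all $k$, with $h>0$, then the spliced state error has $\ell^2$ norm at most $\gamma(\tau)/h$.

The proof of Theorem 2 also gives a statement about convolutions.

**Corollary.** *Let $\sum_{j\ge0}b_jz^j$ be a real rational matrix function of McMillan degree at most $n$, with norm at most 1 in the unit disc. Then for all $\eta\in\ell^2$,*
$$\sum_k\sup_r\Big|\sum_{j=0}^rb_j\eta_{k+j}\Big|^2\le c\,n^{1/2}\sum_k|\eta_k|^2 .$$
*The order $n^{1/2}$ is attained by scalar Blaschke products.*

By comparison, Bourgain's maximal inequality for averages around $n$ frequencies [8] loses only a power of $\ln n$. Here the poles may lie at very different distances from the circle, and the loss is a power of $n$.

By the Rademacher–Menshov bound, the power losses need horizons exponential in a power of $n$. We do not determine the best constants. Nor do we decide whether Theorem 2 holds for stationary systems started away from steady state, for which we have only Theorems 1 and 3.

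## Examples.

The examples prove all the lower bounds. They have invertible $F_k$ and scalar observations.

For $k\ge1$ let
$$\Theta_k=\begin{pmatrix}F_k&*\\-H_k&*\end{pmatrix}$$
be an orthogonal matrix of order $n+1$ whose $n\times n$ block $F_k$ is invertible. Take unit weights, $H_0=0$, and the equations $x_0=f_{-1}$, $F_kx_k=x_{k-1}$. Zero observations mean that $(x_{k-1},g_k)=\Theta_k(x_k,0)$. Hence $V_k(x)=|x|^2$, and the system is steady if $\Theta_k$ is constant.

Given numbers $\eta_1,\dots,\eta_T$ with $\sum\eta_k^2=1$, run the backward recursion
$$(\xi_{k-1},g_k)=\Theta_k(\xi_k,\eta_k),\qquad \xi_T=0.\tag{5}$$
Put $f_{-1}=\xi_0$ and set the remaining noise components to zero. The map $(\xi_N,\eta_1,\dots,\eta_N)\mapsto(f_{-1},g_1,\dots,g_N)$ is orthogonal, so H2 holds. Two such noises give the same data on $[0,N]$ exactly when they differ only in $\xi_N$. The least energy is attained at $\xi_N=0$. Therefore

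> $\hat g_{k|N}$ is the output of (5) when $\eta_j$ is replaced by $0$ for all $j>N$.

A series connection of such recursions is again of this form, and the dimensions add. The dimension can be increased by adding an identity block to $F_k$. Every real Blaschke product $\Phi=\sum b_jz^j$ of degree $n$ has an orthogonal realization [9], that is, a constant $\Theta$ for which $g_k=\sum_jb_j\eta_{k+j}$. In it $|\det F|=|\Phi(0)|$.

Write $\Phi^{[r]}$ for the Taylor section of degree $r$. We use factors with widely separated time scales, a device familiar from extremal examples for Hankel singular value bounds.

**Lemma 1.** *Let $\mathcal Z$ be a finite subset of the unit circle, and let $\Phi_1^\epsilon,\dots,\Phi_s^\epsilon$ be square matrix functions analytic in the closed disc. Suppose that, as $\epsilon\to0$, the Taylor coefficients of each $\Phi_i^\epsilon$ tend to those of the constant $E$, while $\Phi_i^\epsilon(\zeta)$ tends to a unitary matrix $O_i(\zeta)$ for $\zeta\in\mathcal Z$. Then for every $\delta>0$ there are $\epsilon_1,\dots,\epsilon_s$ and integers $0=r_0<\dots<r_s$ such that $\Phi=\Phi_s^{\epsilon_s}\cdots\Phi_1^{\epsilon_1}$ satisfies, on $\mathcal Z$,*
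$$\|\Phi^{[r_i]}-O_i\cdots O_1\|<\delta\quad(i=\overline{0,s}),\qquad\|\Phi-O_s\cdots O_1\|<\delta .$$

**Example 1 (periodic coefficients).** Let $D=n+1$, and let $v_0,\dots,v_n$ be the coordinate vectors of $\mathbb R^D$. For $1\le i\le n$ put $u=(v_{i-1}-v_i)/\sqrt2$ and extend its coordinates $u_k$ periodically. Consider (5) with one state and
$$\Theta_k=\begin{pmatrix}\cos\epsilon u_k&\sin\epsilon u_k\\-\sin\epsilon u_k&\cos\epsilon u_k\end{pmatrix}.$$
On blocks of $D$ consecutive instants this recursion is time invariant, with transfer function
$$\Phi_i^\epsilon(z)=E+O(\epsilon^2)-\frac{z}{1-az}\big(\epsilon^2uu'+O(\epsilon^4)\big),\qquad a=1-\frac{\epsilon^2}2+O(\epsilon^4).$$
Thus $\Phi_i^\epsilon(1)$ tends to the reflection $E-2uu'$, which sends $v_{i-1}$ to $v_i$. Connect these $n$ recursions in series, using Lemma 1 with $\mathcal Z=\{1\}$.

Let $\eta$ consist of $M$ blocks equal to $M^{-1/2}v_0$. In all blocks, except for a number bounded independently of $M$:

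- $M^{1/2}g$ is within $\delta$ of $v_n$;
- $M^{1/2}\hat g_{\cdot|N}$ is within $\delta$ of $v_i$ when $N$ is the end of the block $r_i$ places later.

Read the coordinate $i<n$ at that date, and the coordinate $n$ at the end of its own block. Each of these errors is at least $(1-2\delta)M^{-1/2}$. Letting $M\to\infty$ and then $\delta\to0$ gives $\sup\gamma\ge(n+1)^{1/2}$.

**Example 2 (a steady system).** Let $D=\lfloor n^{1/2}\rfloor+1$, and let $\mathcal Z$ be the set of $D$-th roots of unity. The map
$$\mu(z)=\frac{1-\epsilon-z}{1-(1-\epsilon)z}$$
is an involution of the closed disc that preserves the circle. As $\epsilon\to0$, it tends to $1$ uniformly away from $z=1$. Put
$$\Phi^\epsilon(z)=\prod_{\zeta\in\mathcal Z\setminus\{1\}}\mu\big(\mu(\zeta)\bar\zeta z\big).$$
This is a real Blaschke product of degree $D-1$. It does not vanish at $0$, and it tends to $1$ locally uniformly in the open disc. At $z=\zeta$ the factor indexed by $\zeta$ equals $\zeta$, and at the other points of $\mathcal Z$ that factor tends to $1$. Hence $\Phi^\epsilon(\zeta)\to\zeta$ on $\mathcal Z$.

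Apply Lemma 1 to $D-1$ copies of this family. The product has degree $(D-1)^2\le n$. Take $T=MD$ and
$$\eta_k=M^{-1/2}D^{-1}\sum_{\zeta\in\mathcal Z}\zeta^k,$$
which is $M^{-1/2}$ on multiples of $D$ and zero elsewhere. For all but boundedly many $k$, the estimate $\hat g_{k|k+r_i}$ is within $\delta M^{-1/2}$ of $\eta_{k+i}$, and $g_k$ is within $\delta M^{-1/2}$ of $\eta_{k+D-1}$. For each such $k$ choose $i$ with $\eta_{k+i}\ne\eta_{k+D-1}$, and put $\tau(k)=k+r_i$. As before, $\sup\gamma\ge D^{1/2}>n^{1/4}$.

**Example 3 (constant lag).** Let $\lambda_d$ be the Taylor section of degree $d$ of $(1-z)^{-1/2}$. Landau's extremal function [10]
$$\Phi(z)=z^d\lambda_d(1/z)/\lambda_d(z)$$
is a real Blaschke product of degree $d$ with $\Phi(0)\ne0$, $\Phi(1)=1$ and $\Phi^{[d]}(1)=L_d$. Take $\eta_k=T^{-1/2}$ and let $T\to\infty$. This gives $\sup\gamma\ge L_d-1$.

## Proofs.

In the space of noise sequences, let $\chi_t$ be the projector that keeps the instants $k\le t$. Let $\mathcal V_N\subset\operatorname{ran}\chi_N$ consist of the noises of solutions on $[0,N]$ with zero observations. Let $\Pi_N$ be the orthogonal projector onto $\operatorname{ran}\chi_N\ominus\mathcal V_N$. Put $\Pi_{-1}=0$ and $J_{-1}=0$.

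**Lemma 2.** *One has $\hat w_{k|N}=(\Pi_Nw)_k$. The projectors $\Pi_N$ increase with $N$, and $\operatorname{rank}\chi_t(\Pi_N-\Pi_t)\le n$ for $0\le t\le N$.*

The vectors $e_j=(\Pi_j-\Pi_{j-1})w$ are therefore orthogonal, and $|e_j|^2=J_j-J_{j-1}$. Let $U=(U_{kj})$ be the matrix with block rows indexed by $k$ and columns $e_j/|e_j|$ (zero if $e_j=0$). Then
$$\|U\|\le1,\qquad U_{kj}=0\ \ (j<k),\qquad\hat w_{k|N}=\sum_{j=k}^NU_{kj}|e_j|.\tag{6}$$
Every corner $(U_{kj})_{k\le t<j}$ has rank at most $n$.

In particular $\sum_k|\hat w_{k|k}|^2\le J_T\le1$. So the upper bounds for $\gamma$ in Theorems 1 and 2 follow from the respective forms of (4) by the triangle inequality.

### Proof of Theorem 1.

As in the Christ–Kiselev lemma [11], we measure time by energy. Put $K_k(t)=U_{kj}/|e_j|$ for $J_{j-1}<t\le J_j$, and $K_k=0$ outside $(0,J_T]$. By (6), the operator $\varphi\mapsto\{\int K_k\varphi\}_k$ is a contraction from $L^2(\mathbb R)$ to the noise space.

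For $0<u<J_T$, let $\Gamma_u$ be its part with rows $J_k<u$ and arguments $t>u$. This is a corner of $U$ times a contraction, so
$$\|\Gamma_u\|_1\le n,\qquad\|\Gamma_u\|_2^2\le n.\tag{7}$$

Set $S_k(t)=\int_{J_k}^tK_k$, so that $S_k(J_N)=\hat w_{k|N}-\hat w_{k|k}$. We claim that
$$\sum_{k:\ u-r\le J_k<u}|S_k(u)|^2\le4r\qquad(r>0).\tag{8}$$
Indeed, $S_k(u)=\int_{u-r}^uK_k-\int_{u-r}^{J_k}K_k$. The squares of the first integrals sum to at most $r$, by contractivity. In the second integral, $K_k$ vanishes to the left of $J_{k-1}$ and is bounded by $1/|e_k|$. Its square is therefore at most the length of $(J_{k-1},J_k]\cap[u-r,u]$. These lengths also sum to at most $r$, which proves (8).

For $J_k<u<t$ we have
$$\max_{[J_k,J_T]}|S_k|^2\le2\int_{J_k}^{J_T}|S_k(t)||K_k(t)|\,dt,\qquad|S_k(t)|\le|S_k(u)|+\int_u^t|K_k| .$$
Average the second inequality over $u$ in the middle third of $(J_k,t)$. With $\rho=u-J_k$, this range is described by $\rho/2\le t-u\le2\rho$, and the averaging density is at most $2/\rho$. Changing the order of integration gives
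$$\sum_k\max|S_k|^2\le4\int_0^{J_T}(X_u+Y_u)\,du,$$
where
$$X_u=\sum_{J_k<u}\frac{|S_k(u)|}{\rho}\int_{u+\rho/2}^{u+2\rho}|K_k|,\qquad Y_u=\sum_{J_k<u}\frac1{2\rho}\Big(\int_u^{u+2\rho}|K_k|\Big)^2 .$$
By the Cauchy–Schwarz inequality, $Y_u\le\|\Gamma_u\|_2^2\le n$.

For $r=2^l$, $l\in\mathbb Z$, let $\Gamma_{u,l}$ be the part of $\Gamma_u$ with $r<\rho\le2r$ and $r/2<t-u<4r$. By (8), these rows contribute to $X_u$ at most
$$r^{-1}(8r)^{1/2}(7r/2)^{1/2}\|\Gamma_{u,l}\|_2\le\sqrt{28}\,\|\Gamma_{u,l}\|_1 .$$
When $l$ runs through a residue class modulo 3, these parts have disjoint rows and disjoint arguments. Their nuclear norms then sum to at most $\|\Gamma_u\|_1$. By (7), $X_u\le3\sqrt{28}\,n<16n$. Thus $\sum_k\max|S_k|^2\le68\,nJ_T$, which implies (4). ∎

### Proof of Theorem 2.

Integrals in $\theta$ are over $[0,2\pi]$, with Lebesgue measure normalized to mass one.

**Lemma 3.** *For a steady system there are real matrices $b_0,b_1,\dots$ with the following properties. The function $\sum_jb_je^{\mathrm ij\theta}$ has norm at most 1 almost everywhere. The Hankel matrix $\Gamma=(b_{i+j+1})_{i,j\ge0}$ is a contraction of rank at most $n$. For every noise there are vectors $\eta_1,\dots,\eta_T$ with $\sum|\eta_j|^2\le J_T$ and*
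$$\hat w_{k|N}=\sum_{j=k}^Nb_{j-k}\eta_j\qquad(1\le k\le N\le T).$$

For a finite interval $I$ of positive integers put $b_I(\theta)=\sum_{j\in I}b_je^{\mathrm ij\theta}$. For a matrix function $g$, let $\operatorname{var}_s g$ be the supremum of $\sum_l\|g(v_l)-g(u_l)\|^s$ over finite families of non-overlapping intervals $[u_l,v_l]\subset[0,2\pi]$.

**Lemma 4.** *Let $b_j$ have the first two properties in Lemma 3. For $s\in\{2,8\}$ and every family of disjoint intervals $I$,*
$$\sum_I\operatorname{var}_sb_I\le cn .$$

The row $k=0$ contributes at most $J_T$ to the sum in (4). For the other rows, normalize $\sum|\eta_j|^2=1$ and write $\eta_k=\int\tilde\eta(\theta)e^{\mathrm ik\theta}d\theta$. Fix arbitrary lags $r(k)\ge0$ and vectors $a_k$ with $\sum_{k=1}^T|a_k|^2=1$. For a matrix function $\varphi(r,\theta)$ put
$$\Lambda(\varphi)=\sum_ka_k'\int\varphi(r(k),\theta)\,\tilde\eta(\theta)e^{\mathrm ik\theta}d\theta .$$
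By duality it suffices to prove that
$$|\Lambda(\Psi)|\le cn^{1/4},\qquad\text{where }\Psi(r,\theta)=b_{[1,r]}(\theta).$$

Introduce the probability measures $\alpha(\{r\})=\sum_{r(k)=r}|a_k|^2$ and $d\beta=|\tilde\eta|^2d\theta$. Only values of $r$ in the support of $\alpha$ matter. Put $\|\varphi\|_*^2=\iint\|\varphi\|^2d\alpha\,d\beta$.

Suppose that the range of one of the two variables is split into at most $D$ sets, on each of which $\varphi$ does not depend on that variable. Then
$$|\Lambda(\varphi)|\le D^{1/2}\|\varphi\|_* .\tag{9}$$
Indeed, by Parseval's identity, such a set $X$ of lags contributes at most $(\alpha(X)\int\|\varphi\|^2d\beta)^{1/2}$. Such a set $X$ of frequencies contributes at most $(\beta(X)\int\|\varphi\|^2d\alpha)^{1/2}$. In either case the Cauchy–Schwarz inequality gives (9).

We decompose $\Psi$ into functions of these two kinds by blending interpolation [12]. For $D=1,2,4,\dots$ define the nodes of order $D$ by
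$$r_l=\min\{r:\alpha[0,r]>l/D\},\qquad\theta_l=\min\{\theta:\beta[0,\theta]=l/D\},\qquad0\le l<D .$$
Nodes of order $D$ are also nodes of order $2D$. In each variable, every open gap between successive nodes, or after the last node, has mass at most $1/D$. Let $\mathsf A_D$ be the operator that replaces the argument $r$ by the greatest node not exceeding it, and let $\mathsf B_D$ do the same for $\theta$. Put
$$\Psi_{D,D'}=(1-\mathsf A_D)(1-\mathsf B_{D'})\Psi .$$

This function vanishes when $r$ is a node. Otherwise it equals $b_I(\theta)-b_I(\theta_{l'})$, where $I=(r_l,r]$ and $r_l,\theta_{l'}$ are the preceding nodes. Hence
$$\int\|\Psi_{D,D'}(r,\cdot)\|^sd\beta\le\frac{\operatorname{var}_sb_I}{D'} .$$
Choose the worst $r$ in each gap. The corresponding intervals $I$ are disjoint, so Lemma 4 and Hölder's inequality give
$$\|\Psi_{D,D'}\|_*\le c\Big(\frac n{DD'}\Big)^{1/s},\qquad s=2,8.\tag{10}$$

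Each of the differences
$$\Psi_{D,D}-\Psi_{2D,D}=(\mathsf A_{2D}-\mathsf A_D)(1-\mathsf B_D)\Psi,$$
$$\Psi_{2D,D}-\Psi_{2D,2D}=(1-\mathsf A_{2D})(\mathsf B_{2D}-\mathsf B_D)\Psi$$
is covered by (9) with $2D$ sets. Since $\alpha$ has finite support, $\Psi_{D,D}=0$ for large $D$.

The remaining term $\Psi-\Psi_{1,1}=\mathsf A_1\Psi+(1-\mathsf A_1)\mathsf B_1\Psi$ is a sum of two functions of one variable. Each $b_I$ has mean zero, so Lemma 4 gives $\sup\|\Psi\|\le cn^{1/8}$. Summing by (9) and (10),
$$|\Lambda(\Psi)|\le cn^{1/8}+c\sum_{D\le\sqrt n}D^{1/2}\Big(\frac n{D^2}\Big)^{1/8}+c\sum_{D>\sqrt n}D^{1/2}\Big(\frac n{D^2}\Big)^{1/2}\le cn^{1/4},$$
because $D$ runs through powers of two. ∎

*Proof of the Corollary.* The estimate of $\Lambda(\Psi)$ used only the first two properties in Lemma 3, and these hold for the given function. It is uniform in $T$, and the term $b_0\eta_k$ is bounded by $|\eta_k|$. Example 2 gives sharpness. ∎

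### Proof of Theorem 3.

We use Landau's kernel [10]. Write $\lambda_d(z)^2=\sum_j\kappa_jz^j$. Then $\kappa_j=0$ for $j<0$, $\kappa_j=1$ for $0\le j\le d$, and $\int|\lambda_d(e^{\mathrm i\theta})|^2d\theta=L_d$.

Give the rows and columns of a matrix integer labels $\rho(k)$ and $\sigma(j)$. Multiplying its entries by $\kappa_{\rho(k)-\sigma(j)}$ multiplies its norm by at most $L_d$. Indeed, the result is an integral, against $\lambda_d^2$, of the matrix multiplied on both sides by diagonal unitary matrices.

By (6), $\gamma(\tau)\le1+\|U^\tau\|$, where $U^\tau$ keeps the entries of $U$ with $j\le\tau(k)$. For constant lag, the labels $\rho(k)=k+d$ and $\sigma(j)=j$ give $\|U^\tau\|\le L_d$.

For nondecreasing $\tau$, split $[0,T]$ into intervals $I_i=[t_i,t_{i+1})$, where $t_0=0$ and $t_{i+1}=\tau(t_i)+1$. If $k\in I_i$, then $\tau(k)$ is the last point of $I_i$ or lies in $I_{i+1}$. So $U^\tau$ is the sum of the block diagonal part of $U$, which is a contraction, and a direct sum of truncations of the blocks $X=U_{I_i\times I_{i+1}}$.

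It remains to bound a triangular truncation of a contraction $X$ of rank at most $n$. The logarithmic order of such bounds is classical [13]; we need the constant. We have $\|X\|_2^2\le n$, and each column has norm at most 1. Split the columns into consecutive groups, closing a group as soon as its squared Hilbert–Schmidt norm reaches 1. There are at most $n+1$ groups, each of squared norm at most 2. Number them from $0$.

Let $\sigma(j)$ be the group of the column $j$. Put $\rho(k)=\sigma(\tau(k))$, or $\rho(k)=0$ if $\tau(k)\in I_i$.

- The entries with $\sigma(j)<\rho(k)$ are all kept. The multiplier $\kappa_{\rho(k)-1-\sigma(j)}$ with $d=n$ shows that they form a matrix of norm at most $L_n$.
- The kept entries with $\sigma(j)=\rho(k)$ form a direct sum of matrices of norm at most $\sqrt2$.

No other entry is kept. Hence $\gamma(\tau)\le2+\sqrt2+L_n<L_n+4$. ∎

### Proof of Lemma 1.

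Use induction on $s$, starting from $\Phi=E$. Multiply the product already constructed by $\Phi_s^\epsilon$. As $\epsilon\to0$, the sections of degrees $r_0,\dots,r_{s-1}$ tend to their former values. The value at $\zeta$ tends to its former value multiplied by the unitary matrix $O_s(\zeta)$. So the strict inequalities for these sections and for the full product hold when $\epsilon_s$ is small. Then choose $r_s$ large. ∎

### Proof of Lemma 2.

The noises that fit the data on $[0,N]$ form the affine space $\chi_Nw+\mathcal V_N$. Its shortest element is $\Pi_Nw$. The inclusion $\chi_N\mathcal V_{N+1}\subset\mathcal V_N$ gives $\Pi_N\le\Pi_{N+1}$.

Let $\mathcal V_t^0\subset\mathcal V_t$ consist of the noises of solutions with $x_t=0$. Its codimension in $\mathcal V_t$ is at most $n$. These solutions can be continued by zero, so $\mathcal V_t^0\subset\mathcal V_N$. A vector $v\in\operatorname{ran}(\Pi_N-\Pi_t)$ is orthogonal to both $\operatorname{ran}\Pi_t$ and $\mathcal V_N$. Therefore $\chi_tv\in\mathcal V_t\ominus\mathcal V_t^0$. ∎

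### Proof of Lemma 3.

A steady system defines $\Pi_N$ for all $N$. Restrict the unit ball of $\mathcal V_N$ to the instants $(t,N]$. The image consists of the noises of those solutions $x_t,\dots,x_N$ with zero observations on $(t,N]$ for which
$$V_t(x_t)+\sum_{k=t+1}^N|w_k|^2\le1 .$$
Up to a shift, this set depends only on $N-t$. Its squared support function is $|a|^2-(\Pi_Na,a)$. Consequently $(\Pi_N)_{kl}=(\Pi_{N+1})_{k+1,l+1}$ for $k,l\ge1$.

Put $\Delta_j=\Pi_j-\Pi_{j-1}$. The block $(\Delta_j)_{j-s,j-t}$ is thus independent of $j>\max(s,t)$. As a function of $s,t\ge0$, it is a positive semidefinite kernel, of rank at most $n+p+q$ by Lemma 2. So it has the form $b_sb_t'$.

Let $Z=E-\chi_0$, and let $Y_j$ be the block column $(b_{j-k})_{k\ge1}$, where $b_s=0$ for $s<0$. Then $Y_jY_j'=(Z\Delta_j)(Z\Delta_j)'$. By polar decomposition, $Z\Delta_j=Y_jO_j$ with $\|O_j\|\le1$. The vectors $\eta_j=O_je_j$ give the required representation.

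The Toeplitz matrix $Y=(Y_1,\dots,Y_N)$ satisfies $YY'=Z(\Pi_N-\Pi_0)Z\le E$ for every $N$. This bounds the norms of its symbol and of $\Gamma$ by 1. Its corner $1\le k\le t<j\le N$, multiplied by its own transpose, is the compression of $\Pi_N-\Pi_t$ to $[1,t]$. By Lemma 2 the corner has rank at most $n$. After reversing the order of rows, these corners exhaust $\Gamma$. ∎

### Proof of Lemma 4.

For $l\ge0$, let $\psi_l(j)$ equal $1$ for $|j|\le2^l$, vanish for $|j|\ge2^{l+1}$, and be linear in between. Let $\psi_{-1}$ be the indicator of $\{0\}$. These de la Vallée Poussin multipliers have kernels of $L^1$ norm at most 3. Put
$$\phi_l=\psi_l-\psi_{l-1},\qquad h_l(\theta)=\sum_j\phi_l(j)b_je^{\mathrm ij\theta}.$$
The frequencies of $h_l$ lie in $\Omega_l=\{j:2^{l-1}<j<2^{l+1}\}$. Any sum of consecutive $h_l$ is bounded by 6. We need three estimates.

**(a)** $\sum_l2^l\int\|h_l\|\le cn$.

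This is a case of Peller's theorem on nuclear Hankel operators [14]; here is a direct proof. The singular value decomposition of $\Gamma$ gives
$$b_j=\sum_{\nu=1}^nu_a^\nu(v^\nu_{j-1-a})'\qquad(0\le a<j),$$
where the sequences $u^\nu,v^\nu$ have $\ell^2$ norm at most 1. For $l\ge3$ and $j\in\Omega_l$, average this identity over $2^{l-3}\le a<2^{l-2}$. It follows that $h_l$ is obtained by applying the multiplier $\phi_l$ to
$$2^{3-l}e^{\mathrm i\theta}\sum_\nu u^{\nu,l}(\theta)\,v^{\nu,l}(\theta)' .$$
Here $u^{\nu,l}$ and $v^{\nu,l}$ are the Fourier sums of $u^\nu$ over $[2^{l-3},2^{l-2})$ and of $v^\nu$ over $[2^{l-2},2^{l+1})$. Hence
$$2^l\int\|h_l\|\le48\sum_\nu\|u^{\nu,l}\|_{L^2}\|v^{\nu,l}\|_{L^2}.$$
Sum over $l$ by the Cauchy–Schwarz inequality. The terms with $l<3$ are bounded by a constant.

**(b)** If $g$ is a matrix trigonometric polynomial of degree at most $M\ge1$, then $\operatorname{var}_sg\le cM\int\|g\|^s$.

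Indeed,
$$\|g(v)-g(u)\|^s\le c\int_u^v\big(M\|g\|^s+M^{1-s}\|\dot g\|^s\big).$$
For $v-u\le1/M$ this is Hölder's inequality. Otherwise, compare $g(u)$ and $g(v)$ with the means of $g$ over the two end subintervals of length $1/M$. Now sum over the intervals and apply Bernstein's inequality. It holds for any matrix norm, since differentiation of $g$ is convolution with a measure of mass at most $M$.

**(c)** If $g=(h_l)_I$ is the part of $h_l$ with frequencies in $I$, then $\int\|g\|^s\le c\int\|g\|_2^2$ for $s=2,8$.

Only $s=8$ needs proof. Let $I=[u,v]$. The case $u=v$ is immediate, because the coefficients of $h_l$ are bounded. Otherwise split $g$ in two by the weights $(v-j)/(v-u)$ and $(j-u)/(v-u)$. Neither part has larger $L^2$ Hilbert–Schmidt norm than $g$. Up to a modulation and a reflection of $\theta$, each part is the nonnegative-frequency part of a Fejér mean of a function bounded by 6.

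So we may assume that $g$ is the nonnegative-frequency part of a polynomial $h$ with $\|h\|\le6$. The product $(h-g)^*g$ has only positive frequencies. Thus $g^*g$ and $h^*g$ have the same coefficients at nonpositive frequencies. Since $g^*g$ is Hermitian, its positive-frequency part is the adjoint of its negative-frequency part.

Write $[g]_t=(\int\|g\|_t^t)^{1/t}$. For $1<t<\infty$ the Riesz projections are bounded in this norm, with constants independent of the matrix size [15, Chapter 5]. Therefore
$$[g]_{2t}^2=[g^*g]_t\le c[h^*g]_t\le c[g]_t\qquad(t=2,4).$$
Hence $[g]_8^8\le c[g]_4^4\le c[g]_2^2$, which proves (c).

Now write $b_I=\sum_l(h_l)_I$. The indices $l$ with $\Omega_l\subset I$ are consecutive, so the corresponding sum is bounded by 6. Its $\operatorname{var}_s$ is at most $12^{s-1}$ times its total variation. By Bernstein's inequality this is at most
$$c\sum_{\Omega_l\subset I}2^l\int\|h_l\| .$$

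For any other nonzero term, $\Omega_l$ contains an endpoint of $I$. There are at most four such terms, and by (b) and (c) each satisfies
$$\operatorname{var}_s(h_l)_I\le c\,2^l\sum_{j\in I\cap\Omega_l}\|b_j\|_2^2\le c\sum_{j\in I}j\|b_j\|_2^2 .$$

Since $\operatorname{var}_s^{1/s}$ is a seminorm, these at most five pieces can be added at the cost of a constant. Finally, sum over the disjoint intervals $I$, using (a) and $\sum_jj\|b_j\|_2^2=\|\Gamma\|_2^2\le n$. ∎
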